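# WHEN ARE SIGNS ASYMPTOTICALLY SUFFICIENT IN REGRESSION WITH LONG-RANGE DEPENDENT NORMAL ERRORS?

Claude

*Autonomous unpublished manuscript*

A function from a Sobolev ball of order $s$ is observed at $n$ equidistant points with stationary normal errors. Their spectral density is known, positive and smooth, apart from a regular pole of order $1-\alpha$ at the origin, $0<\alpha<1$. We prove that the signs of the observations are asymptotically equivalent to the observations themselves, in Le Cam's sense, if and only if $s>\max\{1/2,\alpha/(4-4\alpha)\}$. The threshold is the same for every known, noninvertible memoryless channel that satisfies a mild identifiability condition. This covers rounding, censoring, logistic and Poisson responses, and independent additive noise of any nondegenerate law. Above the threshold we find the exact exponent $\kappa^*<1$ such that $O(n^{\kappa^*+\varepsilon})$ signs at suitable fixed sites are asymptotically sufficient for every $\varepsilon>0$, while $O(n^{\kappa^*})$ exact observations at fixed sites never are.

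*AMS 2020 subject classifications.* Primary 62B15, 62G08; secondary 62M10.

*Key words and phrases.* Long-range dependence, fixed design, asymptotic equivalence, one-bit observations, latent Gaussian process.

**1. Introduction.** Let

$$Y_i=g(i/n)+Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\{Z_i\}_{i\in\mathbb Z}$ is a stationary Gaussian sequence with mean 0, variance 1 and covariances $r(k)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm ikt}f(t)\,dt$. Fix $0<\alpha<1$ and put $\beta=1-\alpha$. We assume throughout that the $2\pi$-periodic function $f$ is known, is infinitely differentiable except at the multiples of $2\pi$, and satisfies

$$f(t)\ge c|t|^{-\beta},\qquad |f^{(j)}(t)|\le C_j|t|^{-\beta-j},\qquad 0<|t|\le\pi,\quad j=0,1,\dots,\tag{1.2}$$

with positive constants $c,C_j$. Fractional Gaussian noise of index $H=1-\alpha/2$ qualifies, and so do the stationary invertible FARIMA sequences with $d=\beta/2$. The unknown $g$ ranges over the set $\Theta=\Theta(s,M)$ of continuous functions on $\mathbb R$ with

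$$\|g\|_{H^s}^2:=\int_{\mathbb R}(1+t^2)^s|\mathcal Fg(t)|^2\,dt\le M^2,$$

where $s,M>0$ and $\mathcal F$ is the Fourier transform. Only the values on $[0,1]$ enter (1.1), and no boundary conditions are imposed.

Suppose that we see only the sign of $Y_i$. More generally, let $Q$ be a known Markov kernel, or *channel*, from $\mathbb R$ to a standard Borel space $\mathcal S$. Given $Y=(Y_1,\dots,Y_n)$, let $S_1,\dots,S_n$ be independent with laws $Q(Y_i,\cdot)$. Write $\mathcal G_n$ for the experiment of observing $Y$, and $\mathcal Q_n(I)$ for that of observing $\{S_i:i\in I\}$, where $I\subset\{1,\dots,n\}$ is nonrandom. The deficiency $\delta(\mathcal E,\mathcal E')$ is the infimum, over all randomized maps of the data of $\mathcal E$, of the supremum over $g\in\Theta$ of the total variation distance to the data of $\mathcal E'$. As the $S_i$ can be generated from $Y$, the Le Cam distance between our two experiments is

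$$\Delta_n(Q,I)=\delta(\mathcal Q_n(I),\mathcal G_n).$$

If it tends to zero, the coarsened data are asymptotically as good as $Y$ in every decision problem with bounded loss.

Let $\nu_u$ be the law of the output of $Q$ when the input is $N(u,1)$. We call $Q$ *regular* if $u\mapsto\nu_u$ is one-to-one and for each $u$ there is a set $B$ with $(d/du)\nu_u(B)\ne0$. It is enough that $y\mapsto\int T\,dQ(y,\cdot)$ be monotone and nonconstant for some bounded $T$. We call $Q$ *lossy* if a standard normal input is not almost surely a function of the output. Signs, rounding, censoring at a fixed level, logistic responses and Poisson counts with mean $e^{Y_i}$ are all regular and lossy. So is the addition of independent noise with any nondegenerate law.

With independent errors a lossy channel costs a fixed proportion of the information. The signs, for example, retain at most the fraction $2/\pi$. Brown and Low (1996) showed that $\mathcal G_n$ is then equivalent to a white noise model for smoothness above $1/2$, a bound which is sharp [Brown and Zhang (1998)]. Grama and Nussbaum (1998, 2002) found the corresponding Gaussian approximations for non-Gaussian responses, and these depend on the Fisher information of the response family.

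For long-range dependent errors, Hall and Hart (1990) determined the rates of kernel estimators. Csörgő and Mielniczuk (1995) studied their finite-dimensional distributions and their maximal deviations on a grid. They concluded that regression, unlike density estimation, behaves much as it does under independence once the norming is changed. They traced the contrast to two limit theorems. Partial sums tend to a fractional Brownian motion [Taqqu (1975)], whereas the empirical process degenerates to a fixed function times one random variable [Dehling and Taqqu (1989)].

That degeneracy also bears on regression. It says that the proportion of positive observations in a window nearly determines their average. It is the reason why robust estimators match least squares to first order under long memory; see Beran (1991) for location, Koul (1992) for linear models and Beran, Feng, Ghosh and Sibbertsen (2002) for local polynomials. Those results compare particular estimators. The closest result on whole experiments is due to Schmidt-Hieber (2014), who proved the equivalence of (1.1) with fractional Gaussian noise to a continuous fractional model. Both of his experiments are Gaussian. We know of no earlier equivalence theorem for coarsened long-memory data.

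In this paper we show that, under (1.2), a regular lossy channel loses nothing asymptotically if and only if

$$s>s^*:=\max\left\{\frac12,\ \frac{\alpha}{4(1-\alpha)}\right\}.\tag{1.3}$$

In this respect long-range dependent regression is quite unlike independent regression, since the Fisher information of the channel plays no role. When (1.3) holds, most of the outputs may also be discarded. The critical number of sites is $n^{\kappa^*}$, where

$$\kappa^*=\max(\kappa_1,\kappa_2),\qquad \kappa_1=\frac{\alpha(4s+3)}{4s+2\alpha},\qquad \kappa_2=\frac{2s\alpha}{2s+\alpha-1}.\tag{1.4}$$

Section 2 contains three lemmas and two comparisons of experiments. The theorem is stated and proved in Section 3, and Section 4 interprets it.

**2. Auxiliary results.** Positive constants $c,C$ may change from line to line but do not depend on $n$ or $g$, and $n$ is always taken large enough. We write $\mathbf g=(g(i/n))_{i=1}^n$, $|\cdot|$ for the Euclidean norm, and $\Sigma$ for the covariance matrix of $Y$. By (1.2), $\Sigma\ge c\,\mathrm{Id}$. For a periodic function, $\int$ denotes its mean over $[-\pi,\pi]$, and convolutions are normalized accordingly. For real $h\in\ell^2(\mathbb Z)$ put

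$$\mathbf h=(h_1,\dots,h_n),\quad \hat h(t)=\sum_kh_ke^{\mathrm ikt},\quad \omega(t)=|t|+\frac1n,\quad \|h\|_\sigma^2=\int\omega^{2\sigma}|\hat h|^2.$$

We first collect some standard facts. Suppose a periodic $u$ satisfies $|u^{(j)}(t)|\le C|t|^{\gamma-j}$ for $j\le2$, where $|\gamma|<1$. Cutting it smoothly at $|t|=1/k$ and integrating the outer part twice by parts shows that its $k$th Fourier coefficient is $O(k^{-1-\gamma})$. Hence, with $\tilde r(k)$ the Fourier coefficients of $1/f$,

$$|r(k)|\le Ck^{-\alpha},\quad |r(k+1)-r(k)|\le Ck^{-1-\alpha},\quad|\tilde r(k)|\le Ck^{-1-\beta},\qquad k\ge1.\tag{2.1}$$

Pinsker's inequality gives, in terms of the Hilbert–Schmidt norm,

$$\|N(b,\mathrm{Id}+B)-N(0,\mathrm{Id})\|_{\rm TV}\le C(|b|+\|B\|_{\rm HS}).\tag{2.2}$$

Now let $s>1/2$. The functions in $\Theta$ are then uniformly bounded. Fix $0<\eta<\min(s,1)-1/2$. By the fractional Morrey inequality, the squared oscillation of $g$ on an interval $E$ of length $|E|$ is at most $C|E|^{2\eta}\iint_{E^2}|g(x)-g(y)|^2|x-y|^{-2-2\eta}\,dx\,dy$. So for nonoverlapping intervals $E_j$,

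$$\sum_j\operatorname{osc}(g;E_j)^2\le C\max_j|E_j|^{2\eta},\qquad g\in\Theta.\tag{2.3}$$

Also, $\sum_k(1+n|t+2\pi k|)^{-2s}\le C(n\omega(t))^{-2s}$ for $|t|\le\pi$. Poisson summation and the Schwarz inequality therefore give

$$\|(g(i/n))_{i\in\mathbb Z}\|_s^2\le Cn^{1-2s}\|g\|_{H^s}^2,\qquad s>1/2.\tag{2.4}$$

The first lemma says that negative powers of $\Sigma$ act as fractional derivatives, apart from a two-dimensional effect of the endpoints.

LEMMA 1. *Let $0\le\sigma\le3\beta/2$ and $\sigma\ne(1+\beta)/2$. The inequality*

$$|\Sigma^{-\sigma/\beta}\mathbf h|\le C(\log n)^2\|h\|_\sigma$$

*holds for all $h$ if $\sigma\le\beta$. In every case it holds on a closed subspace of $\ell^2(\mathbb Z)$ of codimension at most* 2.

PROOF. Relabel the sites as $0,\dots,n-1$. Let $\varphi_m$ be the orthonormal polynomials in $z=e^{\mathrm it}$ for the weight $f$. They have real coefficients, and we put $\varphi_m^*(z)=z^m\varphi_m(1/z)$. Let $v_m\le1$ be the error variance in predicting $Z_0$ from its $m$ predecessors. We use the following classical facts [Simon (2005), Chapters 1 and 2]. First, $\det\Sigma=v_0\cdots v_{n-1}$ and $v_m\downarrow v_\infty=\exp\int\log f$. Second, $\Phi_m=\sqrt{v_m}\varphi_m^*$ has constant term 1 and is orthogonal to $z,\dots,z^m$. Third,

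$$\sum_{j,k<n}(\Sigma^{-1})_{jk}z^j\bar\zeta^k=\sum_{m<n}\varphi_m(z)\overline{\varphi_m(\zeta)}=\frac{\varphi_n^*(z)\overline{\varphi_n^*(\zeta)}-\varphi_n(z)\overline{\varphi_n(\zeta)}}{1-z\bar\zeta}.\tag{2.5}$$

Let $\tilde\Sigma=(\tilde r(j-k))_{j,k<n}$. The first fact, applied to $1/f$, gives $\det\tilde\Sigma\ge v_\infty^{-n}$. Since $\log x\le x-1$ and $\sum_kr(k)\tilde r(k)=1$, we get from (2.1)

$$n\log\frac{v_n}{v_\infty}\le\log\det(\Sigma\tilde\Sigma)\le\operatorname{tr}(\Sigma\tilde\Sigma)-n=-\sum_k\min(|k|,n)\,r(k)\tilde r(k)\le C\log n.$$

Thus $v_n-v_\infty\le Cn^{-1}\log n$.

The sum $R(t)=\sum_{m<2n}|\varphi_m(e^{\mathrm it})|^2$ is the maximum of $|q(e^{\mathrm it})|^2/\int|q|^2f$ over polynomials $q$ of degree below $2n$. Write $q$ as its convolution with the Dirichlet kernel and apply the Schwarz inequality. This gives

$$R(t)\le C\int_{-\pi}^{\pi}\min(n^2,u^{-2})(|t|^\beta+|u|^\beta)\,du\le Cn\,\omega(t)^\beta.$$

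For $n\le m<2n$ we have $\int|\Phi_n-\Phi_m|^2f=v_n-v_m$ by the second fact. Hence $|\Phi_n|^2\le2|\varphi_m|^2+2(v_n-v_\infty)R$ on the circle. Averaging over $m$ yields

$$|\varphi_n|^2=|\varphi_n^*|^2\le C(\log n)\,\omega^\beta.\tag{2.6}$$

Let $P_+$ delete the Fourier coefficients of negative index. It is bounded on $L^2(|t|^\gamma dt)$ for $|\gamma|<1$ [Hunt, Muckenhoupt and Wheeden (1973)]. Since $\omega^\gamma$ is comparable to $|t|^\gamma+n^{-\gamma}$ for $\gamma\ge0$, we have

$$\int\omega^\gamma|P_+u|^2\le C\int\omega^\gamma|u|^2\tag{2.7}$$

for $0\le\gamma<1$. If the coefficient of $z^{-1}$ in $u$ vanishes, then $(1-z)P_+u=P_+[(1-z)u]$. Using the weight $|t|^{\gamma-2}$, we see that (2.7) holds for such $u$ also when $1<\gamma<2$.

Put $a=\Sigma^{-1}\mathbf h$, extended by zero. By (2.5),

$$\hat a=\varphi_n^*P_+(\overline{\varphi_n^*}\,\hat h)-\varphi_nP_+(\overline{\varphi_n}\,\hat h).$$

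For $\sigma\ge\beta$, (2.6) and (2.7) with $\gamma=2\sigma-\beta$ give

$$\|a\|_{\sigma-\beta}\le C(\log n)\|h\|_\sigma.\tag{2.8}$$

This holds for all $h$ if $\gamma<1$, and under two linear conditions on $h$ if $\gamma>1$.

In particular, $|\Sigma^{-\sigma/\beta}\mathbf h|\le C(\log n)\|h\|_\sigma$ for all $h$ when $\sigma=\beta$. This bound is trivial for $\sigma=0$, so by the three-lines theorem it holds for $0\le\sigma\le\beta$. If $\sigma>\beta$, apply it to $a$ with exponent $\sigma-\beta$, and then use (2.8). □

Next let $Q$ be regular and let $\mathcal U$ be a nondegenerate compact interval. The divided difference $[\nu_u(B)-\nu_{u'}(B)]/(u-u')$ extends continuously to the diagonal. At each point of $\mathcal U^2$ it is nonzero for some $B$. By compactness there is a finite vector $T$ of indicator functions such that the smooth map $\mu(u)=\int T\,d\nu_u$ satisfies

$$|\mu(u)-\mu(u')|\ge c|u-u'|,\qquad u,u'\in\mathcal U.\tag{2.9}$$

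The second lemma builds estimators whose bias vanishes to any prescribed order, using a fixed number of dependent outputs.

LEMMA 2. *Let $Q$ be regular and $p,K\in\mathbb N$. There are a finite set $A\subset\{0,1,\dots\}$ containing* 0 *and constants $c,C$ with the following property. Let $(V_a)_{a\in A}$ be a centered normal vector with $|\operatorname{Cov}(V_a,V_b)-r(a-b)|\le c$ for all $a,b$. Then there are functions $\psi_{k,u}$ on $\mathcal S^A$, for $1\le k\le K$ and $u\in\mathcal U$, bounded by $C$ and jointly measurable in $u$ and their argument, such that*

$$\bigl|E\psi_{k,u}\bigl((S_a)_{a\in A}\bigr)-q(0)^k\bigr|\le C\max_{a\in A}|q(a)|^{K+1}$$

*whenever $q$ is a polynomial of degree at most $p$ and the $S_a$ are the outputs for the inputs $u+q(a)+V_a$.*

PROOF. We first work on $A_0=\{0,\dots,K(p+1)-1\}$, with a covariance matrix $\Gamma$ close to $\mathrm{Id}$. Put $T_u=\langle\mu'(u),T-\mu(u)\rangle/|\mu'(u)|^2$ and

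$$m_B(q)=E\prod_{a\in B}T_u(S_a),\qquad B\subset A_0.$$

Each $m_B$ is the integral of a bounded function against a shifted nondegenerate normal density. So its derivatives in $q$ are uniformly bounded and are continuous in $(u,\Gamma)$. Let $\mathcal T_{u,\Gamma}$ send a coefficient vector $(x_B)$ to the Taylor polynomial of order $K$ of $\sum_Bx_Bm_B$ at $q=0$. This is a linear map into the space of polynomials of degree at most $K$ in the coefficients of $q$.

We claim that $\mathcal T_{u,\mathrm{Id}}$ is onto. For $\Gamma=\mathrm{Id}$ the outputs are independent, so the lowest-order term of $m_B$ is $\prod_{a\in B}q(a)$. Split $A_0$ into $K$ groups of $p+1$ points. The evaluations at the points of any one group span all linear forms in $q$. Hence the products with one factor from each of the first $k$ groups span all homogeneous forms of degree $k$. Downward induction on $k$ proves the claim.

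By compactness, $\mathcal T=\mathcal T_{u,\Gamma}$ is onto for all $u\in\mathcal U$ and all $\Gamma$ in a closed ball about $\mathrm{Id}$. On this set the right inverse $\mathcal T^\top(\mathcal T\mathcal T^\top)^{-1}$ is continuous and bounded. Apply it to $q\mapsto q(0)^k$ to obtain $(x_B)$, and set $\psi_{k,u}=\sum_Bx_B\prod_{a\in B}T_u(S_a)$. Taylor's theorem gives the error bound.

Finally take $A=wA_0$, where the integer $w$ is so large that $(r(a-b))_{a,b\in A}$ lies in the interior of the ball. The dilation preserves both the degree of $q$ and the value $q(0)$. □

The third lemma serves the negative results. It covers two situations:

(L1) $Q$ is lossy, $I=\{1,\dots,n\}$ and $m=n$.

(L2) $Q$ is arbitrary, $\#I\le m$ and $1\le m\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

LEMMA 3. *Let $s>0$ and assume* (L1) *or* (L2). *There is a $c_0\in(0,1)$ such that for all integers $1\le d\le k\le c_0n$ there are smooth functions $g_1,\dots,g_d$ with the following properties.*

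(a) *The vectors $\mathbf g_j$ are orthonormal for the inner product given by $\Sigma^{-1}$, and $g_\theta=\sum_j\theta_jg_j$ satisfies $\|g_\theta\|_{H^s}^2\le Ck^{2s-\beta}n^{-\alpha}|\theta|^2$.*

(b) *In* (1.1) *take $g=g_\theta$, where $\theta$ is random, independent of the errors, and $E\theta\theta^\top\le\mathrm{Id}$. Put $X=(\mathbf g_j^\top\Sigma^{-1}Y)_{j\le d}$ and $v=n^\alpha k^\beta/m$. Then every randomized function $\hat X$ of $\{S_i:i\in I\}$ satisfies*

$$P\{|X-\hat X|^2\ge c\,d\min(1,v)\}\ge c.$$

*The constants do not depend on $d$, $k$, $m$, $I$, $\hat X$ or the law of $\theta$.*

PROOF. Split $f$ at $|t|=k/n$. This writes $\Sigma$ as a nonnegative matrix of trace at most $Ck(n/k)^\beta$ plus a matrix of norm at most $C(n/k)^\beta$. So the $(k+1)$st largest eigenvalue of $\Sigma$ is at most $C(n/k)^\beta$.

Divide $[0,1]$ into $4k$ equal cells. Select $2k$ cells whose interiors each contain at most $m/(2k)$ of the points $i/n$, $i\in I$. Place in each a rescaled copy of a fixed smooth bump, and let $g$ be the combination of these bumps with coefficient vector $x$. For $c_0$ small,

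$$\|g\|_{H^s}^2\le Ck^{2s-1}|x|^2,\qquad c\frac nk|x|^2\le|\mathbf g|^2\le C\frac nk|x|^2,\qquad\sum_{i\in I}g(i/n)^2\le C\frac mk|x|^2.$$

The first bound is clear for integer orders and follows for all orders by Hölder's inequality.

Require $\mathbf g$ to be orthogonal to the $k$ leading eigenvectors of $\Sigma$. This leaves a space of dimension at least $k$, on which

$$|x|^2\le C(k/n)^\alpha\,\mathbf g^\top\Sigma^{-1}\mathbf g.$$

Choosing $g_1,\dots,g_d$ orthonormal in this space gives (a). It also gives

$$\sum_{i\in I}g_j(i/n)^2\le C/v,\qquad Eg_\theta(i/n)^2\le\sup_{|\vartheta|=1}g_\vartheta(i/n)^2\le C.\tag{2.10}$$

Put $a_j=\Sigma^{-1}\mathbf g_j$, so that $a_j^\top\mathbf g_j=1$. We shall construct a vector $Y^*$ whose joint law with the observed outputs is the same as that of $Y$, and for which $X^*=(a_j^\top Y^*)_{j\le d}$ satisfies

$$E|X-X^*|^2\ge c\,d\min(1,v),\qquad E|X-X^*|^4\le C\bigl(E|X-X^*|^2\bigr)^2.\tag{2.11}$$

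Since $X-\hat X$ and $X^*-\hat X$ have the same law, (b) then follows from the Paley–Zygmund and triangle inequalities.

Assume (L1). With $\sigma_0^2=\inf f>0$, write $Y=Y'+\sigma_0\xi$, where $\xi$ is standard normal and independent of $Y'$. Draw the $Y_i^*$ independently from the conditional laws of $Y_i$ given $(Y_i',S_i)$. Given $Y'$, the differences $Y_i-Y_i^*$ are independent and centered, with variances $2e(Y_i')$. Here $e(y)$ is the least mean squared error in recovering an $N(y,\sigma_0^2)$ input from its output.

For bounded $y$, the $N(y,\sigma_0^2)$ density exceeds a fixed multiple of the $N(0,\sigma_0^2/2)$ density. Lossiness depends only on the null sets of the input law, so $e$ is bounded away from zero on bounded sets. By (2.10), $EY_i'^2\le C$, and hence $E(Y_i-Y_i^*)^2\ge c$. Therefore $E|X-X^*|^2\ge c\sum_j|a_j|^2$, where $|a_j|^2\ge|\mathbf g_j|^{-2}\ge cv$. Both $Y-Y'$ and $Y^*-Y'$ are $N(0,\sigma_0^2\mathrm{Id})$, so $E|X-X^*|^4\le C(\sum_j|a_j|^2)^2$. This proves (2.11).

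Assume (L2). Draw $Y^*$ from the conditional law of $Y$ given $\theta$ and $\{Y_i:i\in I\}$. Then $X-X^*$ is centered normal, which gives the fourth-moment bound. Its $j$th coordinate has variance $2\min_b(a_j-b)^\top\Sigma(a_j-b)$, the minimum being over vectors $b$ supported on $I$. We have

$$(a_j-b)^\top\Sigma(a_j-b)\ge\max\{(1-b^\top\mathbf g_j)^2,\ c|a_j-b|^2\}.$$

If $b^\top\mathbf g_j\le1/2$, this is at least $1/4$. Otherwise $|b|^2\ge cv$ by (2.10), so it suffices to show that $|a_j|^2=o(v)$.

The sequence $h=(g_j(i/n))_{i\in\mathbb Z}$ has $\|h\|_0^2\le C(k/n)^{-\beta}$ and, by (2.4), $\|h\|_1^2\le C(k/n)^{2-\beta}$. Hölder's inequality gives $\|h\|_\beta^2\le C(k/n)^\beta=Cvm/n$. By Lemma 1, $|a_j|^2\le C(\log n)^4n^{-\varepsilon}v$, as required. □

We now pass from the outputs to $Y$ in two stages. The intermediate experiment $\mathcal G_n^\lambda$ consists in observing

$$\tilde Y\sim N(\mathbf g,\ \Sigma+n^\lambda\mathrm{Id}).$$

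The first stage turns the outputs into normal variables. It uses the idea of solving the simulation problem with a signed kernel and then correcting that kernel. Lou, Bresler and Pananjady (2024) developed this idea for location families.

PROPOSITION 1. *Let $Q$ be regular, $s>1/2$ and $0<\lambda'<\lambda<1$. Then there are sets $I_n$ with $\#I_n=O(n^{1-\lambda'})$ such that $\delta(\mathcal Q_n(I_n),\mathcal G_n^\lambda)=O(n^{-c})$.*

PROOF. Put $L=\lceil n^{\lambda'}\rceil$, $J=\lfloor n/(2L)\rfloor$ and $i_j=2(j-1)L+1$ for $1\le j\le J$. Fix

$$0<\gamma<\min\{\alpha\lambda'/4,\ (1-\lambda')\eta/2\}$$

and integers $p\ge2/\lambda'$ and $K\ge2/\gamma$. Let $\mathcal U$ contain the ranges of all $g\in\Theta$, and take $A$ from Lemma 2. The set $I_n$ consists of the main blocks $i_j+A$ and the one-point pilot blocks $\{i_j+L\}$, $j\le J$. Distinct blocks are at least $L/2$ apart.

Let $\chi\colon\mathbb R\to[0,1]$ be smooth and even, equal to 1 near 0 and supported in $[-1,1]$. Write $Z=U+V$, where $U$ and $V$ are independent stationary Gaussian sequences with spectral densities $f(t)\chi(\sqrt Lt)$ and $f(t)[1-\chi(\sqrt Lt)]$ on $[-\pi,\pi]$. With $\nabla$ the forward difference,

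$$EU_0^2\le CL^{-\alpha/2},\qquad E(\nabla^kU_0)^2\le L^{-k},\qquad|EV_0V_k|\le C_l(\sqrt L/k)^l\tag{2.12}$$

for all $k,l\ge1$. The last bound comes from (1.2) and $l$ integrations by parts.

*Step 1: simplifying the inputs.* The covariance matrix of $V$ on a block converges to that of $Z$, so it is at least $c\,\mathrm{Id}$. Covariances of $V$ between blocks are $O(n^{-2})$ by (2.12). By (2.2), making the blocks of $V$ independent costs $O(n^{-1})$ in total variation.

Next, on the $j$th main block replace $g((i_j+a)/n)+U_{i_j+a}$ by

$$g(i_j/n)+q_j(a),\qquad q_j(a)=\sum_{k=0}^p\binom ak\nabla^kU_{i_j}.$$

By (2.3), (2.12) and Newton's formula, the expected sum of squares of all these changes is $O(n^{-2\eta}+nL^{-p-1})$. Conditioning on $U$ and using (2.2), we see that this costs $O(n^{-c})$. The channel cannot increase total variation, so we may work with the modified inputs. Given $U$, the outputs of different blocks are now independent.

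*Step 2: a pilot estimate.* Let $\bar T_j$ be the average of $T(S_{i_l+L})$ over $1\le l\le J$ with $|l-j|\le\sqrt J$. Let $u_j$ be the smallest minimizer of $|\mu(u)-\bar T_j|$ on $\mathcal U$.

With probability $1-O(n^{-1})$ we have $\max_{1\le i\le n}|U_i|\le n^{-\gamma}$. Given such a $U$, each term of $\bar T_j$ has mean within $C(J^{-\eta/2}+n^{-\gamma}+L^{-\alpha/2})$ of $\mu(g(i_j/n))$, by (2.2) and (2.3). Hoeffding's inequality and (2.9) then give $\max_j|u_j-g(i_j/n)|\le Cn^{-\gamma}$ with probability $1-O(n^{-1})$. Thus, outside an event of probability $O(n^{-1})$ determined by $U$ and the pilot outputs, the polynomials $\tilde q_j=g(i_j/n)-u_j+q_j$ satisfy

$$\max_{j\le J}\max_{a\in A}|\tilde q_j(a)|\le Cn^{-\gamma}.\tag{2.13}$$

*Step 3: one normal variable from each main block.* Let $\phi$ be the standard normal density and $H_k$ the Hermite polynomials. By Taylor's theorem,

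$$\int_{\mathbb R}\Bigl|\phi(x-y)-\phi(x)\sum_{k=0}^K\frac{y^k}{k!}H_k(x)\Bigr|\,dx\le C|y|^{K+1}.\tag{2.14}$$

Let $\tilde H_k$ be $H_k(x)1\{|x|\le\log n\}$ minus its mean under $\phi$. Then $|\tilde H_k|\le C(\log n)^k$ and $\int_{\mathbb R}|\tilde H_k-H_k|\phi=O(n^{-2})$ for $1\le k\le K$.

Put $\rho=(\log n)^2$, and let $\psi_{kj}$ be the statistic $\psi_{k,u_j}$ of Lemma 2 evaluated on the $j$th main block. Given the data, draw independent variables $\zeta_j$ with densities

$$\phi(x)\Bigl\{1+\sum_{k=1}^K\frac{\psi_{kj}}{k!\,\rho^k}\tilde H_k(x)\Bigr\}.$$

These are probability densities, because the factor in braces has mean 1 and is uniformly $1+O(1/\log n)$.

Condition on $U$ and the pilot outputs, and suppose (2.13) holds. The $\zeta_j$ are then independent, and $\psi_{kj}$ has mean $\tilde q_j(0)^k+O(n^{-2})$. By (2.14), the law of $u_j+\rho\zeta_j$ is within $O(n^{-2})$ of $N(g(i_j/n)+U_{i_j},\rho^2)$, a law that does not involve the pilot outputs.

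Sum these errors over $j$, and add an independently generated copy of the original vector $(V_{i_j})_{j\le J}$. With total error $O(n^{-c})$, we have simulated $(Y_{i_j}+\rho\xi_j)_{j\le J}$, where the $\xi_j$ are standard normal and independent of each other and of $Y$.

*Step 4: filling in the sites.* Assign to site $i$ the variable with the largest $i_j\le i$, so that $i-i_j\le4L$. This produces a normal vector $N(\mathbf g',\Sigma')$ in $\mathbb R^n$. By (2.3), $|\mathbf g'-\mathbf g|^2\le CL(L/n)^{2\eta}$.

The $(i,i')$ entry of $\Sigma'-\Sigma$ is always $O(\rho^2)$. By (2.1) it is $O(L|i-i'|^{-1-\alpha})$ when $|i-i'|>8L$. Summing along rows, we find that $\Sigma'-\Sigma$ has operator norm at most $CL\rho^2\le n^\lambda$. We may therefore add independent centered normal noise with covariance $\Sigma+n^\lambda\mathrm{Id}-\Sigma'$. By (2.2), the result is within $Cn^{-\lambda/2}|\mathbf g'-\mathbf g|=O(n^{-c})$ of the law of $\tilde Y$. □

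The second stage removes the white noise. For $s>1/2$, (1.4) gives

$$1-\kappa_1=\frac{4s\beta-\alpha}{4s+2\alpha},\qquad1-\kappa_2=\frac{\beta(2s-1)}{2s-\beta}.\tag{2.15}$$

Thus $\kappa^*<1$ when $s>s^*$.

PROPOSITION 2. *If $s>s^*$ and $0<\lambda<1-\kappa^*$, then $\delta(\mathcal G_n^\lambda,\mathcal G_n)=O(n^{-c})$.*

PROOF. Let $F=\Sigma^{-1/2}-(\Sigma+n^\lambda\mathrm{Id})^{-1/2}$. We must simulate $N(\Sigma^{-1/2}\mathbf g,\mathrm{Id})$, and we observe

$$(\Sigma+n^\lambda\mathrm{Id})^{-1/2}\tilde Y=\Sigma^{-1/2}\mathbf g-F\mathbf g+\zeta,\qquad\zeta\sim N(0,\mathrm{Id}).$$

Add to this vector an estimator $W$ of $F\mathbf g$ that is linear in $\tilde Y$. Then $W-F\mathbf g=b+B\zeta$, where $|b|^2+\|B\|_{\rm HS}^2=E|W-F\mathbf g|^2$. By (2.2),

$$\delta(\mathcal G_n^\lambda,\mathcal G_n)^2\le C\sup_{g\in\Theta}E|W-F\mathbf g|^2.\tag{2.16}$$

Put $D=n^{\lambda/\beta}$. Since $0\le x^{-1/2}-(x+n^\lambda)^{-1/2}\le x^{-1/2}\min(1,n^\lambda/x)$,

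$$|F\mathbf h|^2\le D^{2\sigma-\beta}|\Sigma^{-\sigma/\beta}\mathbf h|^2,\qquad\beta/2\le\sigma\le3\beta/2.\tag{2.17}$$

We construct $W$ from one-sided kernel estimators. For $D\le N\le n$ and a fixed integer $p\ge s$, define weights $w_j$, $j\ge0$, by

$$\hat w(t)=1-\bigl\{1-[1+N(1-e^{\mathrm it})]^{-3}\bigr\}^p.$$

Then $|\hat w|\le C(1+N\omega)^{-3}$ and $|1-\hat w|\le C\min(1,N\omega)^p$. Choose smooth compactly supported functions $\chi_+,\chi_-$ with sum 1 on $[0,1]$, such that $\chi_+=0$ on $[1,\infty)$ and $\chi_-=0$ on $(-\infty,0]$. Extend $\tilde Y_i$ to all $i\in\mathbb Z$ with mean $g(i/n)$ and error spectral density $f+n^\lambda$. Set

$$G^N_i=\sum_{j\ge0}w_j\Bigl\{\chi_+\Bigl(\frac{i+j}n\Bigr)\tilde Y_{i+j}+\chi_-\Bigl(\frac{i-j}n\Bigr)\tilde Y_{i-j}\Bigr\}.$$

For $1\le i\le n$ this uses only the observed data. The sequence $h_i=G_i^N-((\chi_++\chi_-)g)(i/n)$ has $\mathbf h=\mathbf G^N-\mathbf g$.

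Let $\beta/2\le\sigma\le\min(s,3\beta/2)$. Since $|1-\hat w|\le C(N\omega)^{s-\sigma}$, (2.4) applied to $\chi_\pm g$ gives

$$\|Eh\|_\sigma^2\le CN^{\beta-2\sigma}\cdot n^{1-2s}N^{2s-\beta}.\tag{2.18}$$

For the stochastic part, let $\hat\chi$ be the transform of either sequence $(\chi_\pm(i/n))_i$. Then $|\hat\chi(t)|\le Cn(1+n|t|)^{-2}$, whence $|\hat\chi|*(f+n^\lambda)\le C(\omega^{-\beta}+n^\lambda)$. As $n^\lambda\le N^\beta$,

$$\Psi:=\omega^{2\sigma}|\hat w|^2(\omega^{-\beta}+n^\lambda)\le CN^{\beta-2\sigma}(1+N\omega)^{-3}.$$

The transform of the tapered errors has mean square $|\hat\chi|^2*(f+n^\lambda)$, and $|\hat\chi|\le Cn$. Therefore

$$E\|h-Eh\|_\sigma^2\le Cn\int\Psi\le CN^{\beta-2\sigma}\cdot n/N.\tag{2.19}$$

Likewise, the Schwarz inequality $|\hat\chi*u|^2\le C\,|\hat\chi|*|u|^2$ gives

$$\int|\hat\chi*u|^2(f+n^\lambda)\le C\int|u|^2(\omega^{-\beta}+n^\lambda).$$

So every linear functional $\ell$ with $|\ell(\cdot)|\le\|\cdot\|_\sigma$ satisfies

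$$\operatorname{Var}\ell(h)\le C\sup\Psi\le CN^{\beta-2\sigma}.\tag{2.20}$$

We use two windows, $N_1=n^{2s/(2s+\alpha)}$ and $N_2=n^{(2s-1)/(2s-\beta)}$. Both lie between $D$ and $n$ by (2.15). The factor $n^{1-2s}N^{2s-\beta}$ in (2.18) equals $n/N_1$ for the first and 1 for the second. Let $\sigma_2=\min(s,\beta)$ and $\sigma_1=\min(s,3\beta/2)$. If $\sigma_1=(1+\beta)/2$, decrease it slightly.

Let $\mathcal H$ be the orthogonal complement, for $\|\cdot\|_{\sigma_1}$, of the subspace in Lemma 1. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{F\mathbf h:h\in\mathcal H\}$, which has dimension at most 2. By (2.17) and Lemma 1, for every $h$,

$$|(\mathrm{Id}-\Pi)F\mathbf h|^2\le C(\log n)^4D^{2\sigma_1-\beta}\|h\|_{\sigma_1}^2,\qquad|F\mathbf h|^2\le C(\log n)^4D^{2\sigma_2-\beta}\|h\|_{\sigma_2}^2.$$

Take $W=(\mathrm{Id}-\Pi)F\mathbf G^{N_1}+\Pi F\mathbf G^{N_2}$. Use (2.18) and (2.19) for the first term. Use (2.18) and (2.20) for the at most two coordinates of the second. This gives

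$$E|W-F\mathbf g|^2\le C(\log n)^4\left\{\Bigl(\frac D{N_1}\Bigr)^{2\sigma_1-\beta}\frac n{N_1}+\Bigl(\frac D{N_2}\Bigr)^{2\sigma_2-\beta}\right\}.$$

The second term in braces is a negative power of $n$, because $\lambda<1-\kappa_2$ and $2\sigma_2>\beta$. The first is a negative power exactly when

$$\lambda<\frac\beta{2s+\alpha}\Bigl(2s-\frac\alpha{2\sigma_1-\beta}\Bigr).$$

The right side equals $1-\kappa_1$ for $\sigma_1=3\beta/2$ and $1-\kappa_2$ for $\sigma_1=s$. So this strict inequality holds, and it survives a small decrease of $\sigma_1$. Now apply (2.16). □

**3. Main results.** Consider the model (1.1) with a known spectral density satisfying (1.2), the parameter set $\Theta(s,M)$ and a known channel $Q$. Let $s^*$ and $\kappa^*$ be as in (1.3) and (1.4).

THEOREM 1. (i) *Let $s>s^*$ and let $Q$ be regular. Then $\kappa^*<1$, and for every $\kappa>\kappa^*$ there are nonrandom sets $I_n$ with $\#I_n=O(n^\kappa)$ and a $c>0$ such that*

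$$\Delta_n(Q,I_n)=O(n^{-c}).$$

(ii) *Let $s>s^*$. For every channel, including the identity, and all nonrandom sets with $\#I_n=O(n^{\kappa^*})$,*

$$\liminf_{n\to\infty}\Delta_n(Q,I_n)>0.$$

(iii) *Let $0<s\le s^*$ and let $Q$ be lossy. Then*

$$\liminf_{n\to\infty}\Delta_n(Q,\{1,\dots,n\})>0.$$

(iv) *In particular, if $Q$ is regular and lossy, as for $S_i=\operatorname{sign}Y_i$, then $S_1,\dots,S_n$ are asymptotically equivalent to $Y_1,\dots,Y_n$ if and only if $s>s^*$.*

As an example take $s=2$, which covers the twice differentiable functions of the usual kernel theory. The signs are then asymptotically sufficient exactly when $\alpha<8/9$, and $\kappa^*=11\alpha/(8+2\alpha)$. For $\alpha=1/2$, some $O(n^{0.62})$ signs asymptotically carry all the information about $g$, while no fixed set of $O(n^{0.61})$ exact observations does.

PROOF OF THEOREM 1. For (i) we may assume $\kappa<1$. Take $\lambda'=1-\kappa$ and $\lambda'<\lambda<1-\kappa^*$, and compose the maps of Propositions 1 and 2. Enlarging $I$ cannot increase $\Delta_n$, so (iv) follows from (i) and (iii).

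We prove (ii) and (iii) together. In (ii), (L2) holds with $m=Cn^{\kappa^*}$. In (iii), (L1) holds with $m=n$. Since $\kappa_1\ge1$ is equivalent to $s\le\alpha/(4\beta)$, at least one of the following cases occurs.

(A) $m=O(n^{\kappa_1})$.

(B) Either $s>1/2$ and $m=O(n^{\kappa_2})$, or $s\le1/2$ and $m=n$.

Suppose a randomized map turns the observed outputs into a vector $Y^\circ$ whose law is within $\delta_n$ of that of $Y$ for every $g\in\Theta$. In the setting of Lemma 3, put $\hat X=(\mathbf g_j^\top\Sigma^{-1}Y^\circ)_{j\le d}$. Writing $\mathcal L$ for laws, we have

$$\|\mathcal L(\theta,\hat X)-\mathcal L(\theta,X)\|_{\rm TV}\le\delta_n+P\{g_\theta\notin\Theta\}.\tag{3.1}$$

Given $\theta$, the statistic $X$ is $N(\theta,\mathrm{Id})$, and it is sufficient for $\theta$ when $Y$ is observed. Also, $\theta$ and $\hat X$ are conditionally independent given $Y$. It is enough to bound $\delta_n$ from below.

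In case (A), take $d=k=\lfloor c_1n^{\alpha/(2s+\alpha)}\rfloor$ and $\theta\sim N(0,\mathrm{Id})$. For $c_1$ small, Lemma 3(a) shows that $g_\theta\in\Theta$ whenever $|\theta|^2\le2k$. The last term of (3.1) therefore tends to zero. Since $n^\alpha k^{\beta+1/2}$ has the order $n^{\kappa_1}$, we have $v\ge ck^{-1/2}$. By Lemma 3(b),

$$P\{|X-\hat X|^2\ge c\sqrt k\}\ge c.\tag{3.2}$$

The vector $\sqrt2(\theta-X/2)$ is standard normal and independent of $(X,\hat X)$. Let $x_k$ be the median of $\chi_k^2$. Let $p_k(y)$ be the probability that a noncentral $\chi_k^2$ variable with noncentrality $y$ is at most $x_k$. Then

$$P\{2|\theta-X/2|^2\le x_k\}=\tfrac12,\qquad P\{2|\theta-\hat X/2|^2\le x_k\}=Ep_k\bigl(|X-\hat X|^2/2\bigr).$$

The function $p_k$ decreases from $p_k(0)=1/2$. By the central limit theorem, $p_k(y\sqrt k)$ has a limit smaller than $1/2$ for each $y>0$. So (3.2) makes the two probabilities differ by at least a positive constant, and (3.1) gives $\delta_n\ge c$.

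In case (B), take $d=1$. Let $k=\lfloor c_0n^{\alpha/(2s-\beta)}\rfloor$ if $s>1/2$, and $k=\lfloor c_0n\rfloor$ otherwise. Either way, $\|g_1\|_{H^s}\le C$ and $v\ge c$. Let $\theta=\pm\epsilon$ with equal probabilities, where $\epsilon\in(0,1)$ is fixed and so small that $\pm\epsilon g_1\in\Theta$. Since $E(\theta\mid Y)=\epsilon\tanh(\epsilon X)$,

$$E[\theta-\epsilon\tanh(\epsilon\hat X)]^2-E[\theta-\epsilon\tanh(\epsilon X)]^2=\epsilon^2E[\tanh(\epsilon\hat X)-\tanh(\epsilon X)]^2.$$

The law of $X$ does not depend on $n$. By Lemma 3(b), the event $\{|X-\hat X|\ge c,\ |X|\le C\}$ therefore has probability at least $c$. As $\tanh$ is strictly increasing, the right side is bounded away from zero. The loss on the left is bounded, so (3.1) again gives $\delta_n\ge c$. □

**4. Discussion.** Part (i) is constructive. Under its assumptions, the outputs can be turned into an artificial sample whose law is within $O(n^{-c})$ of that of $Y$. The Gasser–Müller and Priestley–Chao estimators computed from this sample obey every distributional limit theorem that holds for the original ones, and confidence bands keep their asymptotic coverage.

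Suppose in addition that the errors are fractional Gaussian noise. Theorem 4 of Schmidt-Hieber (2014) states that, on his Sobolev-type ellipsoids of order above $1/2$, $\mathcal G_n$ is asymptotically equivalent to observing

$$\int_0^xg(u)\,du+n^{H-1}B_H(x),\qquad0\le x\le1,$$

where $B_H$ is a fractional Brownian motion. On the intersection of such an ellipsoid with $\Theta(s,M)$, $s>s^*$, every regular channel thus leads to this same experiment. The fractional approximation used heuristically by Csörgő and Mielniczuk (1995) then describes binary and count data as well, with an unchanged noise level.

The pole of $f$ is essential. If $f$ is bounded away from zero and infinity, take for $g_1$ the constant with $\mathbf g_1^\top\Sigma^{-1}\mathbf g_1=1$. Then $|\Sigma^{-1}\mathbf g_1|\ge c$. The arguments for (L1) and case (B) show that no lossy channel is asymptotically sufficient, even for constant trends.

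The exponents have a heuristic explanation. The error in the $k$th Fourier coefficient of the data has variance of order $n^{-\alpha}k^{-\beta}$. Keeping only $m$ coarsened observations acts like adding white noise of variance $1/m$ to each coefficient, a relative increase of $v=n^\alpha k^\beta/m$. This can be noticed in two ways.

First, about $k=n^{\alpha/(2s+\alpha)}$ coefficients can exceed the noise level together. A $k$-dimensional normal location experiment tolerates a relative change of variance only if it is $o(k^{-1/2})$. This fact also governs the sample amplification problem of Axelrod, Garg, Han, Sharan and Valiant (2022), and case (A) is in the spirit of their lower bounds. It gives $\kappa_1$. Second, a single coefficient can be visible up to frequency $k=n^{\alpha/(2s-\beta)}$, where $v$ must still tend to zero. This gives $\kappa_2$.

The same heuristic indicates why simply smoothing the signs should not reach these exponents for all $\alpha$. For $\alpha<1/2$, the second term of their Hermite expansion is itself long-range dependent wherever $g\ne0$, so it does not act like white noise. The role of Lemma 2 is to cancel such terms to any fixed order.

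Our proofs use the knowledge of $f$ and $Q$, and they use the smoothness in (1.2). They do not cover all covariances of the form $k^{-\alpha}$ times a slowly varying function. It remains open whether the threshold $s^*$ persists in that generality, and whether choosing the sites sequentially can lower $\kappa^*$.
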